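\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Optimal bounds on the reality of the quantum state in classical
simulations of quantum communication processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider classical models that exactly reproduce all projective measurements on all
pure states of $n$ qubits, and we ask how well the classical variable determines the
quantum state. Preparation independence is not assumed. For every such model and every
prior, we prove that the density operator conditioned on the classical variable has mean
entropy at most $\log_2 n+O(1)$ bits. The variable identifies a subspace of dimension
$n e^{O(1/\epsilon)}$ that contains the state up to mean infidelity $\epsilon$, and this
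remains true for a simulation error below a threshold depending only on $\epsilon$. The
state itself can be guessed with mean fidelity at least $(1-\gamma-o(1))/(n\ln 2)$, where
$\gamma$ is Euler's constant. For the uniform prior and large $n$, exact models that hide
the state among decoys attain the first two bounds up to the unspecified constants, and
the third with its constant. If the exact model must also have finite capacity, the
smallest achievable fidelity tends to $1/2$. Thus, in the limit of many qubits, an exact
model need not single out one quantum state, but it must confine the state to a space of
about $\log_2 n$ qubits.
\end{abstract}

\maketitle

\section{Introduction}

A pure state of $n$ qubits has exponentially many amplitudes, although one copy of it
yields at most $n$ bits. How much of the state must be present in a classical account of
the system? In such an account, the preparation sets a variable $\lambda$, and a later
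measurement depends on the state only through $\lambda$~\cite{hs}. A one-way classical
simulation of a quantum channel is an example, with $\lambda$ consisting of the message
and the shared randomness~\cite{montina12}. A model is called $\psi$-ontic in the weak
sense if distinct states give mutually singular distributions of $\lambda$, and in the
strong sense if the state can be read off from $\lambda$~\cite{review}. Pusey, Barrett and
Rudolph derived the weak property from preparation independence~\cite{pbr}. Without that
hypothesis, even the weak property can fail~\cite{epistemic}.

Montina and Wolf proposed a different route~\cite{mw}. Using the dual of the convex
problem for the communication cost and two unproven hypotheses, they argued that the cost
is at least $n2^{n-1}$, so that the set of states compatible with $\lambda$ would shrink
rapidly with $n$. Montina raised the possibility that $\lambda$ fixes the state up to an
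error vanishing for $n\rightarrow\infty$, and obtained a weak form of this collapse from
the conjectured cost and an equipartition assumption~\cite{review}. A bound on the cost
cannot settle the strong form, since a set of tiny volume can be scattered over the whole
Hilbert space.

Much is now known about two related quantities. The overlaps between distributions of
$\lambda$ are small for suitable finite families of states, with no auxiliary
assumption~\cite{overlap,recent}; see also Ref.~\cite{pjo} for product states. These
bounds put no constraint on a model that is already $\psi$-ontic in the weak sense. The
communication cost is exponential in $n$ even with constant error~\cite{montanaro,xeb}.
For exact simulations of two or more qubits, it is infinite in the worst case~\cite{gsv}
and finite on average~\cite{csb}.

In this paper, we determine how far the collapse goes in the strong sense. We show that
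$\lambda$ always confines the state, with any fixed accuracy, to a subspace of dimension
$O(n)$ out of $2^n$. We also construct exact models in which every subspace of dimension
$o(n)$ inferred from $\lambda$ is almost orthogonal to the state. The lower bounds come
from an exponential dual constraint like that of Ref.~\cite{mw}, with the roles of sender
and receiver exchanged.

The setting is the following. Alice prepares a unit vector $\psi\in\mathbb{C}^N$, with
$N\ge2$ and $n=\log_2N$. Bob chooses an orthonormal basis
${\cal M}=(\phi_1,\dots,\phi_N)$ and obtains an outcome $s$. Any other projective
measurement is obtained by merging outcomes.
\newline
{\bf Definition.} A {\it model} consists of a standard Borel space of variables $\lambda$,
distributions $\mu(d\lambda|\psi)$ and response probabilities $\xi(s|\lambda,{\cal M})$,
jointly measurable in their arguments. It predicts
\be
P(s|\psi,{\cal M})=\int\xi(s|\lambda,{\cal M})\,\mu(d\lambda|\psi).
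\ee
It is {\it exact} if $P(s|\psi,{\cal M})=|\langle\phi_s|\psi\rangle|^2$ for all $\psi$,
$\cal M$ and $s$. Given a prior distribution $\nu$ of $\psi$, its {\it error} is
\be
\delta=\frac12\int\! d\nu\!\int\! d{\cal M}\sum_s
\left|P(s|\psi,{\cal M})-|\langle\phi_s|\psi\rangle|^2\right|,
\ee
where $d{\cal M}$ is the Haar probability measure.

Let $\nu_\lambda$ be the distribution of $\psi$ given $\lambda$. An observer who knows
$\lambda$ assigns to the preparation the density operator
\be
\rho_\lambda=\int|\psi\rangle\langle\psi|\,d\nu_\lambda .
\ee
We denote by $F_k$ the mean of the sum of its $k$ largest eigenvalues. This is the
largest mean weight of $\psi$ in a $k$-dimensional subspace chosen as a function of
$\lambda$. In particular, $F_1=\E\|\rho_\lambda\|$ is the mean fidelity of the best guess
of $\psi$. We also define
\be
S=-\E\tr\rho_\lambda\log\rho_\lambda .
\ee
Logarithms without a subscript are natural. A strongly $\psi$-ontic model has $F_1=1$ and
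$S=0$. For comparison, with the uniform prior, a guess based on a quantum measurement has
fidelity at most $2/(N+1)$.
\newline
{\bf Problem 1.} For the uniform prior, minimize $F_k$ and maximize $S$ over all exact
models.

Theorems~1--5 give the solution for $N\rightarrow\infty$:
\begin{gather}
\inf F_1=\frac{1-\gamma+o(1)}{\log N},\label{sol1}\\
\sup S=\log\log N+O(1),\label{sol2}\\
\sup\,(1-F_k)=\Theta\!\left(\frac1{\log(2+k/\log N)}\right).\label{sol3}
\end{gather}
Here $\gamma=0.577\dots$ is Euler's constant, and Eq.~(\ref{sol3}) holds uniformly for
$1\le k\le N/2$. Theorem~6 treats exact models in which the channel
$\psi\rightarrow\lambda$ has finite capacity, for which $\inf F_1$ tends to $1/2$.

Throughout, $C$ and $c$ are positive absolute constants, and
\be
L\equiv\sum_{j=1}^N\frac1j-\gamma=\log N+O(1/N).
\ee

\section{Duality}

This section provides the two tools behind the lower bounds. First, we show that
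$\lambda$ has little control over the direction of the outcome of a random measurement,
and we express this limit as a dual constraint. Then, we exhibit feasible points showing
that the part of $\psi$ left undetermined by $\lambda$ acts as Gaussian noise.

\subsection{The dual constraint}

Let $d{\cal N}=\pi^{-N}e^{-\|g\|^2}dg$ be the standard Gaussian measure on
$\mathbb{C}^N$. Under $\cal N$, the direction of $g$ is uniform, and $\|g\|^2$ is an
independent gamma variable of shape $N$.

Fix a model and a prior. Draw $\cal M$ from the Haar measure, independently of $\psi$ and
$\lambda$, and let $s$ be the outcome. This is also the experiment behind cross-entropy
tests of communication~\cite{xeb}. Draw an independent gamma variable $r^2$ of shape
$N+1$, and set
\be
g=r\phi_s,\qquad y=|\langle g|\psi\rangle|^2 .
\ee
By construction, $g$ and $\psi$ are independent given $\lambda$.
\newline
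{\bf Lemma 1.} The distribution of $y$ is within total variation distance $\delta$ of
$ye^{-y}dy$. Moreover, for every $\lambda$ and every measurable function $h$,
\be\label{dual}
\int e^{h}\,d{\cal N}\le1\quad\Longrightarrow\quad \E[h(g)|\lambda]\le L.
\ee
{\it Proof.} The gamma distribution of shape $N+1$ has density $r^2/N$ with respect to
that of shape $N$. If $s$ follows the Born rule, then $\phi_s$ has density
$N|\langle\phi|\psi\rangle|^2$ with respect to the uniform measure, given $\psi$. Hence
$g$ has density $y$ with respect to $\cal N$, under which $y$ is exponential with mean
one. The actual distribution of $(\psi,{\cal M},s)$ is at distance $\delta$ from the Born
one, which proves the first statement.

Each of the $N$ basis vectors is uniformly distributed and $\xi\le1$. Thus, given
$\lambda$, the density of $\phi_s$ is at most $N$, and the density of $g$ with respect to
$\cal N$ is at most $\|g\|^2$. By Jensen's inequality,
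\[
\E\left[h-\log\|g\|^2\,\middle|\,\lambda\right]\le
\log\E\left[e^h\|g\|^{-2}\,\middle|\,\lambda\right]\le0 .
\]
Finally, $\E\log r^2=\Gamma'(N+1)/\Gamma(N+1)=L$. $\square$

Every $h$ satisfying the constraint in~(\ref{dual}) therefore gives an inequality valid
in all models.

\subsection{Gaussian replacement}

Most projections of a widely spread distribution are close to a mixture of
Gaussians~\cite{projections}, a phenomenon used in communication complexity in
Ref.~\cite{cr}. We need this property for the direction $g$ selected by the model. Let
$Z$ be a standard complex Gaussian number, independent of all other variables.
\newline
{\bf Lemma 2.} Let $\ell>0$. Let $Q$ and $\Pi$ be mutually orthogonal projectors,
depending measurably on $\lambda$, with $\|\Pi\rho_\lambda\Pi\|\le e^{-\ell}/L$. Set
\be\label{uz}
\begin{array}{c}
u=\langle g|Q|\psi\rangle,\qquad \sigma=\|\Pi\psi\|, \vspace{1mm}\\
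z=u+\langle g|\Pi|\psi\rangle,\qquad z'=u+\sigma Z .
\end{array}
\ee
For every $\eta>0$ and every real measurable function $x$ of $(\lambda,\psi)$,
\be\label{replace}
\Pr(|z'|\le x)\le\Pr(|z|\le x+\eta)+e^{-\ell/2}/\eta .
\ee
The same holds with $z$ and $z'$ exchanged.
\newline
{\it Proof.} Let $\Phi(t)=\min\{\eta,\max\{0,x+\eta-t\}\}$, which is $1$-Lipschitz in $t$.
Fix $\lambda$, put $\beta=e^{-\ell}/L$, and define
\[
H(g)=\int\Phi(|z|)\,d\nu_\lambda .
\]
For $w$ in the range of $\Pi$,
\[
|H(g+w)-H(g)|\le\langle w|\rho_\lambda|w\rangle^{1/2}\le\sqrt\beta\,\|w\| .
\]
Let $\bar H$ be the average of $H$ over a standard Gaussian component $\Pi g$, the other
components being fixed. Then $\bar H=\int\E_Z\Phi(|z'|)\,d\nu_\lambda$. The Gaussian
concentration inequality~\cite{blm}, for real coordinates of variance $1/2$, gives
\[
\int e^{t(H-\bar H)}d{\cal N}\le e^{t^2\beta/4}
\]
for every real $t$. Thus $h=t(H-\bar H)-t^2\beta/4$ is feasible in~(\ref{dual}). Taking
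$t=\pm2\sqrt{L/\beta}$, we get
\[
\left|\E[H-\bar H|\lambda]\right|\le\sqrt{L\beta}=e^{-\ell/2}.
\]
Since $g$ and $\psi$ are independent given $\lambda$, the means of $\Phi(|z|)$ and
$\Phi(|z'|)$ differ by at most $e^{-\ell/2}$. The claim follows because $\Phi/\eta$ lies
between the indicators of $t\le x$ and $t\le x+\eta$. $\square$

\section{Application: lower bounds}

We now bound from below what $\lambda$ reveals about $\psi$. All results of this section
hold for every prior.

\subsection{Guessing the state}

We use the geometric Brascamp--Lieb inequality~\cite{bl} in the following form. Let
$\psi_j$ be unit vectors and $c_j>0$, with $\sum_jc_j|\psi_j\rangle\langle\psi_j|\le1$. If
$f\ge0$ and $\int_0^\infty f(y)e^{-y}dy=1$, then
\be\label{BL}
\int\prod_jf\left(|\langle g|\psi_j\rangle|^2\right)^{c_j}d{\cal N}\le1 .
\ee
The usual statement, applied to the real planes $\mathbb{C}\psi_j$, requires the sum to
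equal the identity. This is arranged by adding vectors with the constant function $1$.
\newline
{\bf Theorem 1.} Every exact model satisfies
\be
F_1\ge\frac{1-\gamma}{L}.
\ee
Every model with error $\delta<1/e$ satisfies $F_1\ge\alpha(\delta)/L$, where
$\alpha(\delta)>0$ depends only on $\delta$ and tends to $1-\gamma$ for
$\delta\rightarrow0$.
\newline
{\it Proof.} Given $\lambda$, draw $\psi_1,\dots,\psi_m$ from $\nu_\lambda$, independently
of each other and of $g$. Let $\hat\rho=m^{-1}\sum_j|\psi_j\rangle\langle\psi_j|$. The
mean squared Hilbert--Schmidt distance of $\hat\rho$ from $\rho_\lambda$ is at most $1/m$,
so that
\be\label{sample}
\E\left[\|\hat\rho\|\,\middle|\,\lambda\right]\le\|\rho_\lambda\|+m^{-1/2}.
\ee
By Ineq.~(\ref{BL}), the function
\[
h(g)=\frac1{m\|\hat\rho\|}\sum_j\log f\left(|\langle g|\psi_j\rangle|^2\right)
\]
is feasible in~(\ref{dual}). We multiply the resulting inequality by $\|\hat\rho\|$ and
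average. Each pair $(g,\psi_j)$ is distributed as $(g,\psi)$. Letting
$m\rightarrow\infty$, we obtain
\be\label{xeb}
\E\log f(y)\le LF_1
\ee
whenever $\log f(y)$ is integrable. For an exact model, $f(y)=y$ gives
$\int_0^\infty ye^{-y}\log y\,dy=1-\gamma$ on the left.

For $\delta>0$, take $f$ proportional to $y$ clipped to the interval $[\delta,1/\delta]$.
By Lemma~1, the left-hand side of Ineq.~(\ref{xeb}) is at least
$\int ye^{-y}\log f\,dy-2\delta\log(1/\delta)$, which tends to $1-\gamma$. Alternatively,
take $f$ proportional to $e^t$ for $y>1$ and to $1$ otherwise. The event $y>1$ has
probability $1/e$ under the exponential distribution and at least $2/e-\delta$ in the
model. Hoeffding's lemma bounds the logarithm of the normalization by $t/e+t^2/8$. With
$t=4(1/e-\delta)$, we get $LF_1\ge2(1/e-\delta)^2$. $\square$

The threshold $1/e$ cannot be raised. A uniformly random outcome, with a constant
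$\lambda$, has error $(1-1/N)^N<1/e$ and gives $F_1=1/N$ for the uniform prior.

\subsection{Collapse to a subspace}

The density $ye^{-y}$ vanishes at the origin, whereas a Gaussian density vanishes
nowhere. The noise in Lemma~2 must therefore be too weak to reach the origin.
\newline
{\bf Lemma 3.} Let $\ell\ge25$ and $\delta\le e^{-\ell/2}$. Let $Q$ be the spectral
projector of $\rho_\lambda$ for the eigenvalues greater than $e^{-\ell}/L$, and let
$\Pi=1-Q$. With the notation~(\ref{uz}),
\be\label{reach}
\Pr\left(|u|\le\sigma\sqrt\ell/10\right)\le10e^{-\ell/10},
\ee
and, for every $x\ge1$,
\be\label{tail}
\Pr(|u|>3x)\le(2+x^2)e^{-x^2}+2e^{-\ell/2}.
\ee
{\it Proof.} Here $|z|^2=y$. Put $\eta=e^{-\ell/10}$. Lemmas~1 and~2 give
\[
\Pr(|z'|\le\eta)\le\Pr(y\le4\eta^2)+\eta^4\le9\eta^4+\delta\le10\eta^4 .
\]
Suppose that $|u|\le\sigma\sqrt\ell/10$. Since $\sigma\le1$, the event $|z'|\le\eta$ holds
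whenever $Z$ lies in a certain disk of radius $\eta$ whose center has modulus at most
$\sqrt\ell/10$. This disk has probability at least
$\eta^2e^{-(1+\sqrt\ell/10)^2}\ge\eta^3$. Ineq.~(\ref{reach}) follows.

If $|u|>3x$, then $|Z|>x$ or $|z'|>2x$. The first event has probability $e^{-x^2}$. By
Lemma~2 with $z$ and $z'$ exchanged and $\eta=x$, the second has probability at most
$\Pr(y>x^2)+e^{-\ell/2}$. By Lemma~1, $\Pr(y>x^2)\le(1+x^2)e^{-x^2}+\delta$. $\square$
\newline
{\bf Theorem 2.} For every model with error $\delta<1$ and every integer $k>L$,
\be
1-F_k\le\frac{C}{\min\{\log(k/L),\,\log(1/\delta)\}} .
\ee
{\it Proof.} Let $\ell$ be the denominator. Taking $C\ge25$, we can assume $\ell\ge25$.
The projector $Q$ of Lemma~3 has rank at most $Le^\ell\le k$. Thus,
\[
1-F_k\le\E\sigma^2\le10e^{-\ell/10}+\frac{100}{\ell}\,
\E\min\left\{|u|^2,\frac{\ell}{100}\right\}
\]
by Ineq.~(\ref{reach}). The last mean equals $\int_0^{\ell/100}\Pr(|u|^2>t)\,dt$, which is
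bounded by an absolute constant because of Ineq.~(\ref{tail}). $\square$

If $\delta\le e^{-C/\epsilon}$, then, up to mean infidelity $\epsilon$, the state of the
$n$ qubits is a state of $\log_2n+O(1/\epsilon)$ qubits under an embedding fixed by
$\lambda$.

\subsection{Entropy}

For exact models, summing Theorem~2 over the scales of the spectrum gives
$S\le C\log\log N+C$. To obtain the coefficient $1$, we show that the noises at different
scales cooperate in reaching the origin. The doubly exponential scales are those of
chaining arguments~\cite{talagrand}.
\newline
{\bf Theorem 3.} Every exact model satisfies
\be
S\le\log L+C .
\ee
{\it Proof.} For $j\ge9$, let $\ell_j=2^j$, and let $Q_j$ be the spectral projector of
$\rho_\lambda$ for the eigenvalues greater than $e^{-\ell_j}/L$. Fix an integer $m>9$ and
define
\begin{gather*}
u_j=\langle g|Q_j|\psi\rangle,\qquad \sigma_j=\|(Q_{j+1}-Q_j)\psi\|,\\
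a_j=\frac{\sqrt{\ell_j}}{20}>1,\qquad t_j=2e^{-\ell_j/4},\qquad
r_j=\sum_{j\le i<m}a_i\sigma_i .
\end{gather*}
The quantity $r_j$ is the distance that the remaining scales can cover. It depends only on
$\lambda$ and $\psi$. Let $A_j$ be the event $|u_j|+t_j\le r_j$. We claim that
\be\label{claim}
\Pr(A_j)\le e^{-\ell_j/20}.
\ee
For $j\ge m$ the event is empty, and we proceed by downward induction.

Let $B_j$ be the event $|u_j|\le2a_j\sigma_j$. Since $\sigma_j\le\|(1-Q_j)\psi\|$,
Ineq.~(\ref{reach}) gives $\Pr(B_j)\le10e^{-\ell_j/10}$. Outside $B_j$ we have
$|u_j|>(a_j+1)\sigma_j$. If, in addition, $Z$ lies in the unit disk centered at
$-(a_j+1)u_j/|u_j|$, then
\[
|u_j+\sigma_jZ|\le|u_j|-a_j\sigma_j .
\]
The disk has probability at least $e^{-(a_j+2)^2}\ge e^{-\ell_j/40}$. Therefore,
\begin{align*}
e^{-\ell_j/40}\Pr(A_j\setminus B_j)
&\le\Pr(|u_j+\sigma_jZ|\le r_{j+1}-t_j)\\
&\le\Pr(A_{j+1})+e^{-\ell_j/4}.
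\end{align*}
The second step is Lemma~2 with $Q=Q_j$, $\Pi=Q_{j+1}-Q_j$ and
$\eta=t_j-t_{j+1}\ge e^{-\ell_j/4}$. By the induction hypothesis,
\begin{align*}
\Pr(A_j)&\le10e^{-\ell_j/10}+e^{\ell_j/40}\left(e^{-\ell_j/10}+e^{-\ell_j/4}\right)\\
&\le12e^{-3\ell_j/40}.
\end{align*}
As $\ell_j\ge512$, this proves Ineq.~(\ref{claim}).

Now, let $T=\sum_{9\le i<m}\ell_i\sigma_i^2$. Since $\sum_i\sigma_i^2\le1$, we have
$T\le\ell_j+400r_j^2$ for every $j\ge9$. If $T>6401\ell_j$, then $r_j>4\sqrt{\ell_j}$, so
that either $A_j$ holds or $|u_j|>3\sqrt{\ell_j}$. Ineqs.~(\ref{claim}) and~(\ref{tail})
give
\[
\Pr(T>6401\ell_j)\le2e^{-\ell_j/20},\qquad j\ge9 .
\]
Hence $\E T$ is bounded by an absolute constant, independent of $m$.

An eigenvalue $p$ belonging to $Q_{j+1}-Q_j$ satisfies $-\log p\le\log L+2\ell_j$, and the
sum of these eigenvalues is $\E[\sigma_j^2|\lambda]$. Those belonging to $Q_9$ satisfy
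$-\log p\le\log L+512$. Thus,
$S\le\log L+512+2\lim_{m\rightarrow\infty}\E T$. $\square$

\section{Optimal models}

To attain these bounds, Alice hands Bob a list of vectors, one of which is proportional
to $\psi$. Bob selects an outcome that suits all of them, without knowing which one was
prepared. We first show how an approximate rule of this kind is made exact. Then, we give
two such rules.

\subsection{From approximate to exact rules}

Let $2\le K\le4N$ and $1/N\le\tau^2\le1$. A {\it list} is a random tuple
${\cal L}=(\chi,v_1,\dots,v_K)$ with
\be
\chi=\sqrt{1-\tau^2}\,G,\qquad v_j=\chi+\tau G_j,
\ee
where $G,G_1,\dots,G_K$ are independent with distribution $\cal N$. Each member $v_j$ also
has distribution $\cal N$.

To {\it hide} $\psi$, Alice multiplies it by a uniform phase and by the square root of a
gamma variable of shape $N$, obtaining a vector $v$. She draws a uniform index $J$, and
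draws $\cal L$ conditioned on $v_J=v$. Explicitly,
\be\label{cond}
\chi=(1-\tau^2)v+\tau\sqrt{1-\tau^2}\,G_0,
\ee
and the {\it decoys} are $v_j=\chi+\tau G_j$ for $j\ne J$, with independent standard
Gaussian $G_0$ and $G_j$. If $\psi$ is uniform, then $v$ has distribution $\cal N$, so
that $J$ is independent of $\cal L$.

A {\it rule} draws an outcome from $\cal L$ and $\cal M$ in a way that is symmetric in the
members. In analyzing it, we can take $J=1$. We write
\[
v_{js}=\langle\phi_s|v_j\rangle,\qquad y_{js}=|v_{js}|^2,\qquad p_s=y_{1s}/\|v\|^2,
\]
so that $p_s$ is the Born probability. We call $v$ {\it regular} if
$N/2\le\|v\|^2\le2N$. This fails with probability exponentially small in $N$.
\newline
{\bf Lemma 4.} Let $N\ge17$ and $1\le A\le N$. Suppose that a rule satisfies
\be\label{approx}
\Pr(s|v,{\cal M})\le Ap_s+N^{-25}
\ee
for all regular $v$, all $\cal M$ and all $s$. Then there is an exact model in which Alice
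hides $\psi$ and tosses an independent coin with success probability $\kappa=1/(A+3/N)$.
She sets $\lambda={\cal L}$ if $v$ is regular and the toss succeeds, and $\lambda=v$
otherwise.
\newline
{\it Proof.} The main task is to remove the additive term in Ineq.~(\ref{approx}). Fix a
regular $v$ and a basis. Given $\chi$, the decoy entries $y_{jt}$, $j\ge2$, are
independent, and each is at most $x$ with probability at most $x/\tau^2\le Nx$. There are
fewer than $4N^2$ of them. Thus,
\be\label{entries}
\Pr(\text{at least $m$ decoy entries are}\le x)\le(4N^3x)^m .
\ee

We define a reserve outcome $R$. Let $j^*$ be the member whose fourth smallest entry is
least, and let $R$ be the index $t$ maximizing
\[
b_t=\min\{y_{j^*t}^2,\,y_{1t},\dots,y_{Kt}\}.
\]
Ties are broken uniformly at random. We claim that
\be\label{reserve}
\Pr(R=s)\le N^{14}y_{1s}^2 .
\ee
We can assume $x\equiv y_{1s}<1/2$. Suppose that $R=s$.

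If $j^*=1$, then $b_t\le b_s\le x^2<1/4$ for every $t$. By regularity, some $t$ has
$y_{1t}\ge1/2$. For this $t$, a decoy entry is at most $x^2$.

If $j^*\ne1$, then $b_t\le x$ for every $t$, so that for every $t$ some member has
$y_{jt}\le\sqrt x$. If the first member has four entries that small, so does the decoy
$j^*$. If it has at most three, the decoys have at least $N-3$. In both cases, four decoy
entries are at most $\sqrt x$.

By Ineq.~(\ref{entries}), $\Pr(R=s)\le(4N^3+256N^{12})x^2$, which proves
Ineq.~(\ref{reserve}).

Put $\theta=N^{-22}$. The new rule draws $s'$ by the given rule. Let $B$ be the event that
$y_{js'}<\theta$ for some $j$. The output is $R$ if $B$ occurs, and $s'$ otherwise. From
Ineqs.~(\ref{approx}) and~(\ref{entries}),
\be\label{PB}
\Pr(B)\le2A\theta+N^{-24}+4N^3\theta\le N^{-18}.
\ee
The Cauchy--Schwarz inequality and Ineq.~(\ref{reserve}) give
\[
\Pr(B,\,R=s)\le N^{-2}y_{1s}\le2p_s/N .
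\]
Outside $B$, the output $s$ requires $y_{1s}\ge\theta$, and then $N^{-25}\le2p_s/N^2$.
Hence the new rule outputs $s$ with a probability $q_s$ satisfying $\kappa q_s\le p_s$.

When $\lambda={\cal L}$, Bob applies the new rule. When $\lambda$ is a regular vector $v$,
he can compute $p_s$ and $q_s$, and he outputs $s$ with probability
$(p_s-\kappa q_s)/(1-\kappa)$. When $v$ is not regular, he uses $p_s$. For every $v$, the
total probability of $s$ is $p_s$. $\square$

Both rules below assign a weight $W_s\ge0$ to each outcome and draw $s$ with probability
$W_s/W$, where $W=\sum_sW_s$ (uniformly if $W=0$). Given $v$, the weights are independent.
We control their sum with the inequality~\cite{maurer}
\be\label{lower}
\Pr\Big(\sum_s(W_s-\E W_s)\le-x\Big)\le\exp\frac{-x^2}{2\sum_s\E W_s^2},
\ee
valid for independent nonnegative variables and $x>0$. A probability is called
{\it negligible} if it is $o(N^{-25})$, uniformly in the regular $v$, the basis and $K$.

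\subsection{Independent decoys}

The proof of Theorem~1 suggests the weight $\prod_jy_{js}$. For the selected outcome, its
logarithm is about $K(1-\gamma)$, while a choice among $N$ outcomes can supply at most
$\log N$. This determines the length of the list.
\newline
{\bf Theorem 4.} For $N\rightarrow\infty$, there are exact models satisfying, for the
uniform prior,
\be
F_1\le\frac{1-\gamma+o(1)}{\log N}.
\ee
{\it Proof.} Fix $0<\epsilon<1/3$ and let $N$ be large. Take $\tau=1$ and any $K$ with
\[
2\le K\le(1-3\epsilon)\frac{\log N}{1-\gamma}.
\]
The decoy entries are independent exponential variables. Call a member {\it peaked} if one
of its entries exceeds $N^\epsilon$. If exactly one member $v_j$ is peaked, the rule
outputs $s$ with probability $y_{js}/\|v_j\|^2$. Otherwise, it uses the weight
$W_s=\prod_jy_{js}$ when this product is at most $N^{1-\epsilon}$, and $W_s=0$ when it is
larger.

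Some decoy is peaked with probability at most $KNe^{-N^\epsilon}$, which is negligible.
Thus, Ineq.~(\ref{approx}) holds with $A=1$ for a peaked $v$.

Suppose that $v$ is regular and not peaked. Let $X$ be a product of $K-1$ independent
variables with density $ye^{-y}$. Then
\[
\E W_s=y_{1s}\Pr(y_{1s}X\le N^{1-\epsilon}).
\]
For $t>0$, Markov's inequality gives
\[
\Pr(X>N^{1-2\epsilon})\le\Gamma(2+t)^{K-1}N^{-t(1-2\epsilon)}.
\]
Since $\log\Gamma(2+t)=(1-\gamma)t+O(t^2)$, a small fixed $t$ makes this at most $N^{-b}$,
for some $b\in(0,\epsilon/4)$ depending only on $\epsilon$. Therefore,
\[
(1-N^{-b})y_{1s}\le\E W_s\le y_{1s},\qquad \E W_s^2\le N^{1-\epsilon}y_{1s}.
\]
By Ineq.~(\ref{lower}), $W\ge(1-2N^{-b})\|v\|^2$ except with probability at most
$\exp(-N^{\epsilon/2}/4)$. Hence Ineq.~(\ref{approx}) holds with $A=1/(1-2N^{-b})$.

Lemma~4 gives an exact model with $\lambda={\cal L}$ except with probability $O(N^{-b})$.
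Let $\psi_j=v_j/\|v_j\|$. As $J$ is independent of $\cal L$, a guess based on $\cal L$ has
mean fidelity at most
\[
\frac1K\,\E\Big\|\sum_j|\psi_j\rangle\langle\psi_j|\Big\|\le\frac1K+\frac1{\sqrt N}.
\]
Indeed, the norm is that of the Gram matrix, whose off-diagonal part has mean squared
Hilbert--Schmidt norm $K(K-1)/N$. Thus, $F_1\le1/K+O(N^{-b})$. We take the largest allowed
$K$ and let $\epsilon$ tend to zero slowly with $N$. $\square$

Since $S\ge-\log F_1$, Theorems~1, 3 and~4 prove Eqs.~(\ref{sol1}) and~(\ref{sol2}). Since
$F_k\le kF_1$, these models have $F_k\rightarrow0$ for $k=o(n)$. They are nevertheless
$\psi$-ontic in the weak sense, as a fixed state other than $\psi$ occurs in the list with
probability zero.

\subsection{Clustered decoys}

Longer lists are possible if the members are close to each other.
\newline
{\bf Theorem 5.} For all sufficiently large $N$ and every $1\le k\le N/2$, there is an
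exact model satisfying, for the uniform prior,
\be
1-F_k\ge\frac{c}{\log(2+k/L)} .
\ee
{\it Proof.} Take $K=8k$ and define $\tau$ by
\[
\frac1{64\tau^2}=\log\left(2+\frac{8K}{\log N}\right).
\]
Then $\tau<0.151$, and $\tau^2\ge1/N$ for large $N$. Write
$\chi_s=\langle\phi_s|\chi\rangle$. Call $s$ {\it safe} if $|\chi_s|\ge1/4$ and
$|v_{js}-\chi_s|\le|\chi_s|/2$ for all $j$. Given $\chi$, each decoy meets the latter
condition with probability $\omega_s=1-e^{-|\chi_s|^2/(4\tau^2)}$. If $|\chi_s|\ge1/4$,
the choice of $\tau$ gives
\[
\omega_s\ge1/2,\qquad \omega_s^{-K}\le e^{2K(1-\omega_s)}\le N^{1/4}.
\]
Set $W_s=|\chi_s|^2\omega_s^{-K}$ for safe outcomes and $W_s=0$ for the others. A safe
outcome has $|\chi_s|^2\le4y_{1s}$, and the average over the decoys cancels $K-1$ factors
$\omega_s^{-1}$. Thus, given a regular $v$,
\be\label{Wup}
W_s\le4N^{1/4}y_{1s},\qquad\E W_s\le8y_{1s}.
\ee

Suppose that $y_{1s}\ge1/4$. With probability $1-e^{-4y_{1s}}>1/2$, we have
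$|\langle\phi_s|G_0\rangle|\le2|v_{1s}|$. In this case Eq.~(\ref{cond}) gives
\[
|\chi_s-v_{1s}|\le(\tau^2+2\tau)|v_{1s}|\le|v_{1s}|/3 .
\]
Then $|\chi_s|\ge2|v_{1s}|/3\ge1/3$, and the first member meets the safety condition.
Hence $\E W_s\ge2y_{1s}/9$.

The same argument and a union bound show that, except with negligible probability, all
outcomes with $y_{1s}>N^{1/4}$ are safe and have $W_s\ge4y_{1s}/9$. For the other
outcomes, Ineqs.~(\ref{Wup}) give $\sum\E W_s^2\le32\sqrt N\|v\|^2$, and we apply
Ineq.~(\ref{lower}) with $x=\|v\|^2/18$. The entries $y_{1s}\ge1/4$ sum to at least
$\|v\|^2/2$. It follows that $W\ge\|v\|^2/18$ except with negligible probability. Thus,
Lemma~4 applies with $A=144$, and $\kappa\ge1/145$.

Consider any $k$-dimensional subspace chosen from $\cal L$. Let $\Pi$ project onto the
vectors orthogonal to it and to $\chi$, so that $\Pi v_J=\tau\Pi G_J$. When $v$ is
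regular, the weight of $\psi$ outside the subspace is at least
$\tau^2\|\Pi G_J\|^2/(2N)$. The operator $D=(KN)^{-1}\sum_j|G_j\rangle\langle G_j|$ has
$\E\tr D=1$ and $\E\tr D^2=1/K+1/N$. Since $1-\Pi$ has rank at most $k+1$,
\[
\frac{\E\|\Pi G_J\|^2}{N}=\E\tr\Pi D\ge1-\sqrt{\frac{k+1}K+\frac{k+1}N}\ge\frac1{10}.
\]
By the Cauchy--Schwarz inequality, irregular $v$ contribute $o(1)$ to this mean. Hence
$1-F_k\ge\kappa\tau^2[1/20-o(1)]$, which is the claimed bound. $\square$

Theorems~2 and~5 prove Eq.~(\ref{sol3}).

\section{Models with finite capacity}

A model is called completely $\psi$-epistemic if the channel $\psi\rightarrow\lambda$ has
finite capacity. Every one-way simulation with bounded mean communication is of this
kind~\cite{montina12,review}. In an exact model of this class, long lists are ruled out by
state exclusion~\cite{exclusion}. The first part of the next theorem is a short
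consequence of that known technique. The second part shows that one decoy can still be
kept.
\newline
{\bf Theorem 6.} (a) If a model is exact and the mutual information between $\psi$ and
$\lambda$ is finite for the given prior, then, almost surely,
\be
\|\rho_\lambda\|\ge\frac12-\lfloor\sqrt N\rfloor^{-1/2}.
\ee
(b) For $N\rightarrow\infty$, there are exact models with finite capacity and
$F_1\le1/2+o(1)$ for the uniform prior.
\newline
{\it Proof.} (a) Let $\bar\mu$ be the marginal distribution of $\lambda$. As the mutual
information is finite, $\mu(d\lambda|\psi)=f(\psi,\lambda)\bar\mu(d\lambda)$ for almost all
$\psi$, with $f$ jointly measurable. Draw $m=\lfloor\sqrt N\rfloor$ states independently
from $\nu_\lambda$. Their joint density with respect to $\nu^m$ is
$\int\prod_if(\psi_i,\lambda)\,d\bar\mu$.

Suppose that each vector of some basis $\cal M$ is orthogonal to one of the $\psi_i$.
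Exactness gives $\xi(s|\lambda,{\cal M})\prod_if(\psi_i,\lambda)=0$ for every $s$ and
almost every $\lambda$. Summing over $s$, we see that the joint density vanishes. Thus,
almost surely, no such basis exists.

On the span $V$ of the $\psi_i$, semidefinite duality~\cite{exclusion} gives
\[
\min_{E}\sum_i\langle\psi_i|E_i|\psi_i\rangle=
\max\{\tr Y:Y\le|\psi_i\rangle\langle\psi_i|\ \forall i\},
\]
where $E_i\ge0$ and $\sum_iE_i=1$. Suppose that this value is zero. The isometry
$w\mapsto\sum_i\sqrt{E_i}\,w\otimes e_i$ maps $V$ into a space of dimension at most
$m^2\le N$, so it extends to a unitary operator on $\mathbb{C}^N$. The inverse image of a
completed product basis is then a basis of the excluded kind. Hence there is a feasible
$Y$ with $\tr Y>0$.

As $Y\le0$ on the vectors orthogonal to $\psi_i$, it has exactly one positive eigenvalue
$a$, with unit eigenvector $\zeta$. The positive trace implies
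$Y\ge a(2|\zeta\rangle\langle\zeta|-1)$. If $\psi_i$ is not proportional to $\zeta$, we
evaluate this inequality on the normalized component of $\zeta$ orthogonal to $\psi_i$,
and get $0\ge a(1-2|\langle\zeta|\psi_i\rangle|^2)$. Thus,
$|\langle\zeta|\psi_i\rangle|^2\ge1/2$ for all $i$, and Ineq.~(\ref{sample}) gives the
claim.

(b) Use the rule of Theorem~4 with $K=2$ and $\epsilon=1/4$, for which $A=1+o(1)$. Let
$\cal E$ be the event that both members are regular and $|\langle v_1|v_2\rangle|\ge1$. Its
probability does not depend on the hidden state and tends to one. Modify the rule as in
Lemma~4, but let $R$ maximize $y_{1s}y_{2s}$. On $\cal E$ we have
$y_{1R}y_{2R}\ge N^{-2}$, and therefore $y_{1R}\ge1/(2N^3)$. By Ineq.~(\ref{PB}),
$\Pr({\cal E},B,R=s|v)\le2N^{-15}y_{1s}$. It follows that, for every $v$,
\be\label{two}
\Pr({\cal E},s|v,{\cal M})\le(A+3/N)p_s,
\ee
and the left-hand side is zero if $p_s<\theta/(2N)$.

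Given $\psi$, Alice draws $\psi'$ uniformly from the ball of radius $\theta/(2N^2)$ around
$\psi$ in trace distance, and hides $\psi'$. If $\cal E$ occurs, she sets
$\lambda={\cal L}$ with probability $(1-1/N)/(A+3/N)$. For every outcome that can occur in
this branch, the Born probability for $\psi$ is at least $1-1/N$ times that for $\psi'$.
By Ineq.~(\ref{two}), the branch contributes at most $|\langle\phi_s|\psi\rangle|^2$ to
the probability of $s$. Its total weight is $1-o(1)$ and does not depend on $\psi$ or
$\cal M$.

Let $P'(s|\psi,{\cal M})$ be the normalized remainder. It is Lipschitz in $\psi$,
uniformly in $\cal M$, because the uniform distribution on a ball is a Lipschitz function
of the center in total variation. In the other branch, we simulate $P'$ by the method of
Ref.~\cite{csb}, which we recall.

Using dyadic cubes in the space of Hermitian matrices, take nested finite partitions of
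the states, indexed by $i\ge1$. Let $P_i(s)$ be the infimum of $P'$ over the cell of level
$i$ containing $\psi$. By the Lipschitz property, we can ensure
$\sum_sP_i(s)\ge1-2^{-i}$ with $e^{O(i)}$ cells, the implied constant depending on $N$.
Alice draws $i$ with probability $2^{-i}$, and $\lambda$ consists of $i$ and the cell. Bob
uses the distribution $\xi_i$ defined recursively by
\[
\xi_i\propto P_i-\sum_{j<i}2^{-j}\xi_j .
\]
By induction, the right-hand side is nonnegative with total mass at least $2^{-i}$, and
$\sum_{j\le i}2^{-j}\xi_j\le P_i\le P'$. Hence $\sum_j2^{-j}\xi_j=P'$, and the whole model
is exact.

The variable $\lambda$ is generated from $\psi'$, $i$ and the cell, with no further use of
$\psi$. The channel $\psi\rightarrow\psi'$ has finite capacity, and the last two variables
have bounded entropy. Thus, the capacity is finite. For the uniform prior, $\psi'$ is also
uniform, and the estimate in Theorem~4 bounds the fidelity with $\psi'$ by $1/2+o(1)$. The
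fidelity with $\psi$ differs by at most the radius of the ball. $\square$

The value $1/2$ does not survive any error. Feed the model of Theorem~4 with a state drawn
uniformly from a ball of arbitrarily small radius $x$ around $\psi$. The capacity becomes
finite, the error is at most $x$ for every state and basis, and $F_1$ grows by at most
$x$. For models with finite capacity and an arbitrarily small nonzero error, Theorem~1 is
therefore again asymptotically optimal.

\section{Conclusion}

Montina and Wolf suggested that the states compatible with a classical variable collapse to
a very small set when the number of qubits grows~\cite{mw}. We have described this
collapse in terms of what can be inferred about the state. In every exact model of
projective measurements, the classical variable leaves at most $\log_2n+O(1)$ bits of von
Neumann entropy. With any fixed accuracy, it confines the state to a subspace of dimension
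$O(n)$, and this last conclusion tolerates a small error independent of $n$. The collapse
need not go further. There are exact models with guessing fidelity
$(1-\gamma+o(1))/\log N$, and exact models of finite capacity with fidelity $1/2+o(1)$.

The constants in Theorems~2 and~3 are large, and we have not tried to optimize them. The
lower bounds use complete bases, so they do not address the two-outcome measurements
studied in Ref.~\cite{mw}. Our models cover a preparation followed by one projective
measurement. It remains open whether the same values are attained when generalized
measurements, or transformations between preparation and measurement, must also be
reproduced.

\begin{thebibliography}{30}

\bibitem{hs} N. Harrigan and R. W. Spekkens, Found. Phys. {\bf 40}, 125 (2010).
\bibitem{montina12} A. Montina, Phys. Rev. Lett. {\bf 109}, 110501 (2012).
\bibitem{review} A. Montina, {\it Communication complexity and the reality of the
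wave-function}, arXiv:1412.1723.
\bibitem{pbr} M. F. Pusey, J. Barrett, and T. Rudolph, Nature Phys. {\bf 8}, 475 (2012).
\bibitem{epistemic} P. G. Lewis, D. Jennings, J. Barrett, and T. Rudolph, Phys. Rev. Lett.
{\bf 109}, 150404 (2012); S. Aaronson, A. Bouland, L. Chua, and G. Lowther, Phys. Rev. A
{\bf 88}, 032111 (2013).
\bibitem{mw} A. Montina and S. Wolf, {\it Necessary and sufficient optimality conditions
for classical simulations of quantum communication processes}, arXiv:1402.6299.
\bibitem{overlap} J. Barrett, E. G. Cavalcanti, R. Lal, and O. J. E. Maroney, Phys. Rev.
Lett. {\bf 112}, 250403 (2014); M. S. Leifer, Phys. Rev. Lett. {\bf 112}, 160404 (2014);
C. Branciard, Phys. Rev. Lett. {\bf 113}, 020409 (2014).
\bibitem{recent} {\it The quantum state is arbitrarily close to being real in sufficiently
large-dimensional Hilbert spaces: A $\psi$-ontology theorem without auxiliary
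assumptions}, arXiv:2612.34376.
\bibitem{pjo} C. Perry, R. Jain, and J. Oppenheim, Phys. Rev. Lett. {\bf 115}, 030504
(2015).
\bibitem{montanaro} A. Montanaro, Quantum {\bf 3}, 154 (2019).
\bibitem{xeb} W. Kretschmer {\it et al.}, arXiv:2509.07255.
\bibitem{gsv} C. de Gois, T. S. R. Santos, and C. Vieira, arXiv:2609.04182.
\bibitem{csb} R. Castellano, P. Sekatski, and N. Brunner, arXiv:2610.19060.
\bibitem{projections} V. N. Sudakov, Soviet Math. Dokl. {\bf 19}, 1578 (1978);
P. Diaconis and D. Freedman, Ann. Statist. {\bf 12}, 793 (1984); S. Dasgupta, D. Hsu, and
N. Verma, {\it A concentration theorem for projections}, Proc. of 22nd UAI (2006).
\bibitem{cr} A. Chakrabarti and O. Regev, SIAM J. Comput. {\bf 41}, 1299 (2012).
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, {\it Concentration Inequalities}
(Oxford University Press, Oxford, 2013), Theorem~5.5.
\bibitem{bl} K. Ball, Lecture Notes in Math. {\bf 1376}, 251 (1989); F. Barthe, Invent.
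Math. {\bf 134}, 335 (1998).
\bibitem{talagrand} M. Talagrand, {\it The Generic Chaining} (Springer, Berlin, 2005).
\bibitem{maurer} A. Maurer, J. Inequal. Pure Appl. Math. {\bf 4}, Art.~15 (2003).
\bibitem{exclusion} C. M. Caves, C. A. Fuchs, and R. Schack, Phys. Rev. A {\bf 66}, 062111
(2002); S. Bandyopadhyay, R. Jain, J. Oppenheim, and C. Perry, Phys. Rev. A {\bf 89},
022336 (2014); N. Johnston, V. Russo, and J. Sikora, arXiv:2311.17047.

\end{thebibliography}

\end{document}
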